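# Distance Matrix Reconstruction for Randomly Perturbed Sensors from Any Network Containing a Hidden, Highly Connected Backbone

Claude

*Autonomous unpublished manuscript*

***Abstract*— Which distances a sensor network measures depends on where its sensors land. We give a polynomial-time reconstruction algorithm that needs no model of this dependence. We assume that the measured pairs include a *backbone*, which is fixed before the sensors land and is unknown to the algorithm. The backbone consists of overlapping patches. Within a patch, the sensors land independently in a unit cube, with arbitrary densities bounded by $\phi$, and form an arbitrary $(\phi\log n)^C$-vertex-connected graph. All other measured pairs may be chosen by an adversary who sees the positions. In any fixed dimension, given squared distances with error at most $\eta$, the algorithm returns intervals that always contain the true squared distances. With probability at least $1-1/n$, the interval of every pair of backbone sensors has length at most $n^{O(\log n)}\eta$. The main step is a volume argument showing that a constant level of the sum-of-squares hierarchy determines the geometry of a randomly perturbed expander of large degree, whatever network surrounds it.**

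## I. Introduction

Drineas et al. [1] asked which realistic conditions on the sampling of a distance matrix allow it to be reconstructed efficiently. In their model the pair $i,j$ is measured with probability $p_{ij}$. Their guarantee requires the $p_{ij}$ to be known and bounded below for all pairs. They left open how to relax these assumptions, and how to mesh local maps when distant sensors cannot hear each other.

Rigidity theory suggests an answer. A generic network that stays connected after enough node failures is uniquely determined by its measurements [5], [6]. Uniqueness does not supply an algorithm, however, and worst-case localization remains NP-hard on highly connected networks. It is therefore natural to use the small random errors that occur when sensors are placed.

The difficulty is that the measurement graph depends on those same errors. Moving a sensor changes who is in range and who is behind an obstacle. Some links have enough slack to survive every small displacement, but the algorithm cannot tell which ones. The remaining links may far outnumber them and may be correlated with the positions in any way.

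We show that the reliable links never have to be identified. If they form overlapping patches of polylogarithmic vertex connectivity, and each sensor is perturbed independently by at least an inverse polylogarithmic fraction of the patch size, then all distances among those sensors can be computed in polynomial time from sufficiently precise measurements. The patches need not be random, regular or expanding, and they need not contain short cycles.

Section III gives the model and the idea of the proof. Section IV describes the algorithm, Section V analyzes it, and Section VI discusses the assumptions. The longer proofs are in the Appendix.

## II. Related Work

Generic uniqueness in $\mathbb R^d$ requires $(d+1)$-connectivity [3]. Following Lovász and Yemini [4], Jackson and Jordán [5] proved that 6-connectivity suffices in the plane. Villányi [6] proved that $d(d+1)$-connectivity suffices in general. These theorems do not give an efficient way to find the positions.

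The standard semidefinite relaxation succeeds when the realization is unique even in higher dimensions [7]. Javanmard and Montanari [8] proved its stability on random geometric graphs. That relaxation can fail under our assumptions (Section VI). Other methods align overlapping local maps [9].

Matrix completion guarantees cover uniform sampling [10], fixed patterns under spectral conditions [11], [12], and uniform samples to which an adversary adds entries [13], [14]. The last model is the closest to ours. We replace its hidden uniform sample by an arbitrary hidden graph of high local connectivity, and we require randomly perturbed positions in return.

Our model combines smoothed analysis [15] with the monotone adversary of [16]. We use Lasserre's hierarchy [17], applied to localization by Nie [18], and the method of turning identifiability proofs into algorithms [20]. Our resampling steps follow the idea of Barak, Hardt, Holenstein and Steurer [19] that a semidefinite solution cannot adapt to the independent randomness of many high-degree vertices. Their bounds are additive, whereas we need errors proportional to the distance from the truth. The graph decomposition uses the standard recursive cutting argument [21].

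## III. Distance Matrix Reconstruction

### A. Problem Statement

Fix $d\ge1$. There are $n\ge3$ sensors at positions $x_i\in[0,n]^d$, and $D_{ij}=|x_i-x_j|^2$. For each pair in a set $G$ of *links* we receive a number $\tilde D_{ij}$ with
$$|\tilde D_{ij}-D_{ij}|\le\eta .$$
The bound $\eta\le1/2$ is known, the numbers have $O(\log(n/\eta))$ bits, and the errors are otherwise arbitrary. We seek short intervals $I_{ij}$ containing $D_{ij}$.

**Notation.** The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. Where $c$ is an argument or index, it denotes a grid cell. The norm $|\cdot|$ is Euclidean or Frobenius. Logarithms are to base 2.

### B. Lifting and Trilateration

Put $u(x)=(1,x,|x|^2)$ and $v(x)=(|x|^2,-2x,1)=Ju(x)$, where $J$ is symmetric and invertible. Then
$$|x-x'|^2=u(x)\cdot v(x').$$
This is the rank $d+2$ factorization used in [1]. Call $d+1$ sensors a *base* if their simplex has volume at least $n^{-C_0}$, for a large constant $C_0$. We use two standard facts.

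*Lemma 1:* (i) A polynomial of degree at most 2 with unit coefficient vector is at most $t$ in absolute value on a subset of $[0,1]^d$ of volume at most $C\sqrt t$. Consequently, if $x\in[0,1]^d$ has density at most $\phi$, then $\mathbf E[uu^T]$ and $\mathbf E[vv^T]$ are at least $\lambda I$, where $\lambda=c\phi^{-4}$.

(ii) Suppose a simplex in $[0,n]^d$ has volume at least $n^{-C_0}/4$. Its squared edge lengths, known to within $w\le1$, determine it to within $n^Cw$ up to isometry. The squared distances from a sensor to its vertices, known to within $w$, then locate that sensor to within $n^Cw$.

Part (i) is the quadratic case of the Carbery–Wright inequality [22]. Part (ii) follows from a Cholesky factorization and a linear system, both with condition number $n^{O(1)}$.

### C. Inferring Missing Distances

Let $y$ be a second configuration that fits the measurements. Call two sensors with a common neighbor *true twins* if they nearly coincide in $x$, and *apparent twins* if they nearly coincide in $y$.

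Apparent twins are almost always true twins. Otherwise their common neighbor would have landed next to their perpendicular bisector. Thus, within a neighborhood, the true position is essentially a Lipschitz function of the apparent one.

The converse follows by comparing volumes. If $y$ separates two true twins, then the apparent position of their common neighbor lies in a thin slab. The Lipschitz image of that slab has small volume, and a randomly placed sensor is unlikely to land there.

Each argument involves only two neighbors of the random sensor. It can therefore be expressed through an operator norm bound, and it applies to solutions of a semidefinite relaxation. Once the two notions of twins agree, linear algebra shows that $y$ is congruent to $x$. Additional links only add constraints, so they cannot harm the conclusion.

### D. Assumptions

A *patch* is a $\kappa$-vertex-connected graph on a subset of the sensors. A *backbone* is a family of at most $n$ patches that is connected under the relation of sharing at least $d+1$ sensors.

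*Assumption 1:* A backbone is fixed before the positions are drawn. For each patch there is a fixed unit cube in which its sensors have independent positions, each with density at most $\phi$.

The densities may differ and are unknown. For example, each sensor may be uniform in a ball of radius $\rho$ around an adversarial nominal position, so that $\phi=O(\rho^{-d})$. Sensors outside the backbone are unrestricted.

*Assumption 2:* Every edge of every patch is a link.

The other links may depend on all positions in any way. The algorithm is not told which sensors or links belong to the backbone.

## IV. SOS-RECONSTRUCT

The algorithm maintains intervals $I_{ij}\ni D_{ij}$. A set of sensors is *$w$-solved* if all its intervals have length at most $w$. Let $\sigma_{ij}$ be the shortest-path distance when each pair has weight $\lceil\sqrt{\max I_{ij}}\,\rceil$.

The subroutine TIGHTEN receives a set $X$ of sensors, a mesh $h\le1/2$, and finite sets $\Omega_i\subset\mathbb R^d$ for $i\in X$. It requires that some congruent copy of $(x_i)_{i\in X}$ has its $i$th point within $h$ of $\Omega_i$ for every $i$. Put $h'=6dnh$. A pair $y_i\in\Omega_i$, $y_j\in\Omega_j$ is *admissible* if
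$$\operatorname{dist}(|y_i-y_j|^2,I_{ij})\le h'\qquad\text{and}\qquad|y_i-y_j|\le\sigma_{ij}+1 .$$

A function of $y=(y_i)_{i\in X}$ is *$\ell$-local* if it depends on at most $\ell$ sensors. A *pseudo-expectation* is a linear functional $\tilde{\mathbf E}$ on the span of the $2\ell$-local functions such that $\tilde{\mathbf E}1=1$ and $\tilde{\mathbf E}f^2\ge0$ for every sum $f$ of $\ell$-local functions. It is *feasible* if it vanishes on the indicator that a pair is inadmissible, for every pair. The level $\ell$ is a constant depending only on $d$.

For each pair, TIGHTEN minimizes and maximizes $\tilde{\mathbf E}|y_i-y_j|^2$ over feasible $\tilde{\mathbf E}$. It widens this range by $2h'$ on each side and intersects it with $I_{ij}$. The rounded true configuration is feasible, so the intervals remain correct. The Appendix explains how these semidefinite programs are solved to finite precision.

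Below, $C_1$ is the constant of Lemma 3, and $s_0=n^{-C}$ is sufficiently small.

**Algorithm SOS-RECONSTRUCT**

1) **Initialize.** Set $I_{ij}=[\tilde D_{ij}-\eta,\tilde D_{ij}+\eta]$ for links, and $I_{ij}=[0,dn^2]$ otherwise.

2) **Sweep.** Repeat the following $C\log n$ times.
   - a) Call TIGHTEN on all sensors, using a grid in $[0,n]^d$ and $h=s_0/(4n^{C_1})$.
   - b) For $s=s_0,s_0/2,\dots$ down to $\eta$, consider each $s$-solved set of $d+1$ sensors whose volume, computed from the interval midpoints, is at least $n^{-C_0}/2$. Let $X$ consist of these sensors and all sensors whose intervals to them have length at most $s$. Locate $X$ to within $n^Cs\le1$ by Lemma 1(ii). Call TIGHTEN on $X$, using grids in the resulting balls and $h=s/(4n^{C_1})$.

3) **Return** the intervals.

Every grid has $n^{O(1)}$ points, so the running time is polynomial in $n$ and $\log(1/\eta)$.

## V. Analysis of SOS-RECONSTRUCT

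A bipartite multigraph has *gap* at least $\gamma$ if the second singular value of its degree-normalized biadjacency matrix is at most $\sqrt{1-\gamma}$. The following lemma is the core of the analysis. Its probability is over the positions only, so the conclusion holds for all surrounding networks at once.

*Lemma 2:* Fix a simple bipartite graph $H$ on sensors with independent positions of density at most $\phi$ in a unit cube. Suppose $H$ has gap at least $\gamma$ and minimum degree at least $\Lambda^C$, where $\Lambda=2\phi\gamma^{-1}\log n$. With probability at least $1-n^{-10}$ the following holds. In every call of TIGHTEN that includes the sensors of $H$, and in which the edges of $H$ have intervals of length at most $w\le1$, every feasible $\tilde{\mathbf E}$ satisfies
$$\operatorname{avg}_{i,j}\tilde{\mathbf E}\big(|y_i-y_j|^2-D_{ij}\big)^2\le\Lambda^C(w+h')^2 .$$
Here $i,j$ are independent vertices of $H$, chosen in proportion to degree.

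A patch need not be an expander, so we also have to join sets that are already solved. From now on let $\gamma=c/\log^2n$ and $k=(\phi\log n)^C\le n$. We use two kinds of *steps*.

- A *gadget* is a bipartite multigraph of minimum degree at least $k$ and gap at least $\gamma$. Its nodes are disjoint sets of sensors of one patch, and its edges are patch edges between these sets. Each side consists entirely of single sensors or entirely of *bodies*. The edges at a body end at distinct sensors of that body. Parallel edges are allowed only if both sides consist of bodies. The gadget has *accuracy* $w$ if its bodies are $w$-solved and its edges have intervals of length at most $w$.
- An *extension* consists of a set $X$ and further sensors, each assigned $d+1$ sensors of $X$ from one patch. It has *accuracy* $w$ if $X$ is $w$-solved and the assigned pairs have intervals of length at most $w$.

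A patch sensor lands within $t$ of a given hyperplane with probability at most $C\phi t$. A union bound therefore shows that, with probability at least $1-n^{-9}$, any $d+1$ sensors of any one patch form a base. Call this event $\mathcal B$.

*Lemma 3:* There is a constant $C_1$ with the following property. If a step has accuracy $w$, then every call of TIGHTEN that includes its sensors leaves them $n^{C_1}(w+h)$-solved. On $\mathcal B$ this holds for all extensions, and for each fixed gadget outside an event of probability $n^{-10}$.

*Lemma 4:* If $\kappa\ge2^{30}dk^4$, then every patch has a sequence of $O(\log n)$ successively coarser partitions of its sensors, from singletons to a single part. Each new part lies within the sensors of one step. The bodies of that step, or its set $X$, are parts of the preceding partition, and its edges or assigned pairs are patch edges. The sequence depends only on the patch.

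Lemmas 2–4 are proved in the Appendix. The steps occur only in the analysis, and the algorithm never searches for them.

*Lemma 5:* Suppose a step satisfies Lemma 3 and has accuracy $w\ge\eta$ when a sweep begins. Then its sensors are $4n^{C_1}w$-solved when the sweep ends.

*Proof:* After 2a) they are $(n^{C_1}w+s_0/4)$-solved. This suffices if $s_0\le4n^{C_1}w$. Otherwise they are $s_0$-solved. Whenever they are $s$-solved, any base among them triggers a call in 2b) that includes them all. That call leaves them $(n^{C_1}w+s/4)$-solved, and hence $s/2$-solved as long as $s\ge4n^{C_1}w$. $\diamond$

**Theorem 1:** For every fixed $d$ there is a constant $C$ such that the following holds. SOS-RECONSTRUCT runs in time $(n\log(1/\eta))^C$ and always returns intervals containing the $D_{ij}$. Suppose Assumption 1 holds with
$$\kappa\ge(\phi\log n)^C .$$
Then, with probability at least $1-1/n$ over the positions, for every link set satisfying Assumption 2 and all measurement errors of size at most $\eta$,
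$$|I_{ij}|\le n^{C\log n}\,\eta\qquad\text{for all backbone sensors }i,j .$$

*Proof:* Apply Lemma 4 to each patch. This fixes at most $n^2$ gadgets independently of the positions. With probability at least $1-1/n$, the event $\mathcal B$ holds and all these gadgets satisfy Lemma 3.

Links begin with intervals of length $2\eta$. By Lemma 5, each sweep advances every patch to its next partition and multiplies the accuracy by at most $4n^{C_1}$. After $O(\log n)$ sweeps every patch is $n^{O(\log n)}\eta$-solved.

Any two backbone sensors are joined by a chain of at most $n$ patches in which consecutive patches share $d+1$ sensors. The union along a chain is an extension of the union along its first half. Each further sweep thus doubles the length of the solved chains, and $\lceil\log n\rceil$ sweeps finish the proof. $\diamond$

In the sampling model of [1] we obtain the following.

*Corollary 1:* Suppose that, given the positions, pairs are measured independently with unknown probabilities $p_{ij}$ that are arbitrary functions of all positions. Suppose Assumption 1 holds with $\kappa\ge(\phi\log n)^C/p_\epsilon$, and that $p_{ij}\ge p_\epsilon$ on patch edges. Then the bound of Theorem 1 holds with probability at least $1-2/n$.

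*Proof:* Measure a pair when $U_{ij}\le p_{ij}$, where the $U_{ij}$ are uniform on $[0,1]$ and independent of each other and of the positions. The patch edges with $U_{ij}\le p_\epsilon$ are links, and they are independent of the positions.

Let $\kappa_0$ be the connectivity required by Theorem 1. After fewer than $\kappa_0$ sensors are deleted, a patch has edge connectivity at least $\kappa/2$. For integer $a$, a graph has at most $n^{2a}$ cuts of size at most $a$ times the minimum [24]. Sampling therefore disconnects what remains with probability at most $\sum_{a\ge1}n^{2a+2}e^{-ap_\epsilon\kappa/2}$. A union bound over patches and deleted sets shows that all sampled patches are $\kappa_0$-connected with probability at least $1-1/n$. Now apply Theorem 1. $\diamond$

## VI. Discussion

Consider the disk model with radius $R$ and arbitrary obstacles, and let each sensor be uniform within distance $\rho$ of its nominal position. Suppose a nominal segment has length at most $R-2\rho$ and stays more than $\rho$ from the obstacles. Then it is a link wherever its ends land. Theorem 1 applies as soon as such links contain a backbone, even after any prescribed set of node and link failures. No condition is placed on marginal links, and distant pairs may have $p_{ij}=0$.

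Connectivity alone would not give an efficient algorithm. Take a connected instance of Saxe's NP-hard embedding problem [2]. Replace each sensor by many copies joined by links of length zero, and copy every link between all corresponding copies. This yields NP-hard instances of connectivity $n^{1-a}$, for any fixed $a>0$.

The standard semidefinite relaxation would not suffice either. A complete bipartite graph between sensors in two small separated balls can satisfy our assumptions. Its sides are strictly separated by a quadric, so it is not universally rigid [25].

Our result is more restrictive than [1] in two respects. It needs random perturbations, and it treats small bounded errors instead of zero-mean noise of constant variance. In Theorem 1, $O(\log^2n)$ correct bits per measurement give inverse polynomial accuracy. On a bipartite expander the loss is much smaller: by Lemma 2, one feasible solution on a fine enough grid has root mean square error $\Lambda^C\eta$.

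## VII. Conclusions and Future Work

For randomly perturbed sensors, a hidden backbone of highly connected patches permits polynomial-time reconstruction, whatever other distances are measured. The algorithm is centralized, its exponents are large, and we have not evaluated it experimentally. Three questions remain open. *(i)* Can the factor $n^{O(\log n)}$ be made polynomial? *(ii)* Can zero-mean noise of constant variance be handled in this model? *(iii)* Is the polynomial dependence of $\kappa$ on $\phi$ necessary?

## APPENDIX

### Working with pseudo-expectations

Here "local" means depending on a number of sensors bounded in terms of $d$. We use two rules.

- An inequality between local functions that holds whenever the pairs involved are admissible also holds under $\tilde{\mathbf E}$.
- An inequality between real quadratic forms may be applied to sums of local functions. This covers Jensen's inequality for squares and operator norm bounds.

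Both kinds of inequality may be multiplied by a square or by a nonnegative local function. The rules hold because a nonnegative local function has a local square root, and a positive semidefinite form is a sum of squares. In particular, if $Z$ is an average of local functions bounded by $M$, then $\tilde{\mathbf E}Z^2f^2\le M^2\tilde{\mathbf E}f^2$. All products below have boundedly many factors, which fixes $\ell$.

To implement TIGHTEN, allow each pair to be inadmissible with pseudo-probability $\xi=h^2$. The feasible region is bounded. Mixing the rounded truth with the uniform distribution shows that the region contains a ball of radius $\xi/n^{O(1)}$. The ellipsoid method therefore computes the extrema to within $h'$ in polynomial time. All local functions and coefficients below are bounded by $n^C$. The relaxation thus adds at most $n^Ch^2$ to each squared estimate, which Lemma 3 absorbs. We give the proofs for $\xi=0$.

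### Concentration

Let $H$ be a bipartite multigraph with sides $A,B$, at most $n$ nodes, and minimum degree at least $k$. Averages over a side are weighted by degree. For $F$ on $B$, write $\|F\|^2=\operatorname{avg}_jF_j^2$ and $\bar F_i=\operatorname{avg}_{j\sim i}F_j$.

*Lemma 6:* Let $0<\varepsilon<1$. Each statement below holds, simultaneously for all $F,F'$, with probability at least $1-Cn\exp(-c\varepsilon^2k)$.

If $H$ is simple, the $f_i\in[-1,1]$ for $i\in A$ are independent and centered, and the $\omega_{ij}\in[0,1]$ are fixed, then

(a) $|\operatorname{avg}_{i\sim j}\omega_{ij}f_i|\le\varepsilon$ for every $j\in B$;

(b) $|\operatorname{avg}_if_i\bar F_i\bar F'_i|\le\varepsilon(\|F\|^2+\|F'\|^2)$.

If the $f_e\in[-1,1]$ are independent and centered over the edges, then

(c) their average at every node is at most $\varepsilon$ in absolute value, and $|\operatorname{avg}_{e=ab}f_eF_aF'_b|\le\varepsilon(\|F\|^2+\|F'\|^2)$.

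*Proof:* The bounds at single nodes are Hoeffding's inequality. For the rest we use the matrix Bernstein inequality [23]. For independent centered matrices of dimensions at most $n$, whose norms and total variance parameter are at most $1/k$, it bounds the probability that their sum has norm above $\varepsilon$ by $2n\exp(-c\varepsilon^2k)$.

For (b), apply it to $f_iz_iz_i^T$, where $z_i(j)=1[j\sim i]/\sqrt{\deg i\deg j}$. Here $|z_i|^2\le1/k$ and $\sum_iz_iz_i^T\preceq I$. For (c), apply it to the matrices with the single entry $f_e/\sqrt{\deg a\deg b}$. $\diamond$

Expanding the product shows that (a) and (b) imply
$$\big|\operatorname{avg}_if_i\operatorname{avg}_{j,j'\sim i}(F_j-F_{j'})(F'_j-F'_{j'})\big|\le3\varepsilon(\|F\|^2+\|F'\|^2).\tag{1}$$
The gap condition gives
$$\operatorname{avg}_i\operatorname{avg}_{j,j'\sim i}(F_j-F_{j'})^2\ge2\gamma\operatorname{Var}F .\tag{2}$$

### Proof of Lemma 2

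Take the cube to be $[0,1]^d$. Write $a\lesssim b$ for $a\le\Lambda^Cb$. Let $1/\theta$ be a sufficiently large power of $\Lambda$, rounded up to an integer, and put
$$\tau=\theta^2,\qquad\delta=\tau^7,\qquad q=\delta^{-d},\qquad\varepsilon=\delta^{C'} .$$
The constants in $\lesssim$ do not depend on these choices. The constant $C'$ is chosen last.

Throughout, $i,i'\in A$ and $j,j'\in B$. The bracket $\langle\cdot\rangle$ denotes $\tilde{\mathbf E}$ together with an average over a random edge $ij$. When they occur, $j'$ is a random neighbor of $i$, and $i'$ is a random neighbor of $j$.

Put $R_{ij}=|y_i-y_j|^2-D_{ij}$ and $\zeta=w+h'$, so that $|R_{ij}|\le\zeta$ on edges. The diameter of $H$ is $O(\gamma^{-1}\log n)$, so all admissible distances among its sensors are $\lesssim1$. The lemma is thus trivial if $\zeta>\delta$, and we assume $\zeta\le\delta$. Let $\mathcal E$ be the average of $\tilde{\mathbf E}R_{ij}^2$ over *independent* $i\in A$ and $j\in B$.

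**Step 0: the random event.** Divide the cube into $q$ cells of side $\delta$, identified with their centers. Let $c_i$ be the cell of $x_i$, and let $\pi_i(c)=\Pr[c_i=c]\le\phi/q$. Let $\mu_i(c)$ be the fraction of neighbors of $i$ that lie in $c$. Use the same notation on $B$. Put
$$u_i=u(x_i),\qquad v_j=v(x_j),\qquad\Psi_i=u_iu_i^T-\mathbf E\,u_iu_i^T,$$
$$\chi_i(c)=1[\mu_i(c)\ge\theta/q],\qquad\chi_{ij}=\chi_i(c_j).$$

Apply Lemma 6(a,b) on each side, conditioning on the positions of the other side. For $f_i$ use the variables $1[c_i=c]-\pi_i(c)$, the entries of $\Psi_i/C$, and those entries multiplied by $\theta\chi_i(c)/(q\mu_i(c))$, where $0/0=0$. For $\omega_{ij}$ use $1$, $\mu_i(c)$, $\chi_{ij}$ and $1-\chi_{ij}$.

These $O(q^2)$ applications all succeed with probability at least $1-n^{-10}$. In particular, on both sides,
$$|\mu_i(c)-\operatorname{avg}_{j\sim i}\pi_j(c)|\le\varepsilon,\qquad\mu_i(c)\le2\phi/q .$$
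Moreover $\Sigma_j:=\operatorname{avg}_{i\sim j}u_iu_i^T\succeq(\lambda/2)I$. The rest of the proof is deterministic.

**Step 1: choosing coordinates.** Draw a reference list $o$ of $m=\binom{d+2}2$ independent vertices from each side. Call $o$ *good* if, on each side, the matrix of monomials of degree at most 2 at its true positions has least singular value $\gtrsim1$.

At least half of the lists are good. Indeed, each cell carries at most $2\phi/q$ of the weight of a side. By Lemma 1(i), each new monomial vector lies within $t\ge\delta$ of the span of its predecessors with probability $\lesssim\sqrt t$. Take $t=\Lambda^{-C}$. If no vector does so, the determinant is at least $t^m$.

Fix a good $o$ with true positions $p_s,p'_s$ and variables $y_s,y'_s$, for $0\le s<m$. Let $r$ be the largest $|R|$ between its two sides. Let $X,X',Y,Y'$ have rows $p_s-p_0$, $p'_s-p'_0$, $y_s-y_0$ and $y'_s-y'_0$. Double centering gives $|YY'^T-XX'^T|\lesssim r$, and the $d$th singular value of $XX'^T$ is $\gtrsim1$.

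If $r\le\Lambda^{-C}$, then the $d$th singular value of $Y'$ is $\gtrsim1$. Hence $|Y-XM|\lesssim r$ for a matrix $M$ with $|M|\lesssim1$. The quadratic
$$x\mapsto|M^T(x-p_0)+y_0-y'_0|^2-|x-p'_0|^2$$
has size $\lesssim r$ at every $p_s$, so its coefficients have size $\lesssim r$. Thus $|MM^T-I|\lesssim r$. Some isometry therefore moves every $y_s$ to within $\lesssim r$ of $p_s$. If $r>\Lambda^{-C}$, a translation does this.

The isometry is a local function of $y$. Apply it to all variables, keep the name $y$, and put $\Delta_i=y_i-x_i$. Then $|\Delta_i|\lesssim1$. Trilateration from the $p_s$, and then from the $p'_s$, bounds $|\Delta_i|$ by $\lesssim r+\max_s|R_{is}|$. This holds on either side, with $s$ running over the opposite references. Therefore
$$N:=\langle|\Delta_i|^2+|\Delta_j|^2\rangle\qquad\text{satisfies}\qquad\operatorname{avg}_{\text{good }o}N\lesssim\mathcal E .\tag{3}$$
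We will prove, for every good $o$, that
$$\mathcal E\lesssim W:=\theta N+\zeta^2 .\tag{4}$$
For small $\theta$, (3) and (4) give $\operatorname{avg}_oN\lesssim\zeta^2$. The lemma follows, since the error of any squared distance is $\lesssim$ the sum of the two displacements.

Call a term *negligible* if its size is at most $\delta^{-C}\varepsilon N$, with $C$ independent of $C'$. By the choice of $C'$, the negligible terms below are at most $\tau N$.

**Step 2: resampling a cell.** Round $\Delta_i$ to a nearest point of $\delta\mathbb Z^d$, and add the result to $c_i$. This gives the *apparent cell* $a_i$, with $|a_i-y_i|\le\sqrt d\,\delta$. There are $Q\lesssim q$ possible apparent cells. Call $i$ *moved* if $a_i\ne c_i$. The indicator of this event is at most $4|\Delta_i|^2/\delta^2$.

Suppose each $F_j$ is an average of $[0,1]$-valued local functions that vanish unless $j$ is moved. Then, for all cells $c,c'$ and apparent cells $a$,
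$$\big\langle(1[c_i=c]-\pi_i(c))\,F_j\,1[c_{j'}=c',\,a_{j'}=a]\big\rangle\quad\text{is negligible.}\tag{5}$$
To see this, write the last indicator as $1[a=c']\,1[c_{j'}=c']+F'_{j'}$, where $|F'_{j'}|\le1[j'\text{ moved}]$. The first part is handled by Lemma 6(a) with $\omega_{ij}=\mu_i(c')$. The second is handled by Lemma 6(b). The same statement holds with the sides exchanged.

**Step 3: apparent twins are true twins.** Let $L$ be a large power of $\Lambda$, chosen before $\theta$. Let $t_j$ be the fraction of pairs $i,i'\sim j$ with $a_i=a_{i'}$ and $|c_i-c_{i'}|>L\delta$.

For such a pair, the edge constraints give $|D_{ij}-D_{i'j}|\lesssim\delta$. Thus $c_j$ lies in a slab of width $\lesssim1/L$ determined by $c_i,c_{i'}$. For large $L$, this slab has $\pi_j$-probability at most $1/2$.

At least one of $i,i'$ is moved. Let $z$ be the indicator that the pair is counted and $i$ is moved. Summing (5) over the cells and apparent cells involved gives
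$$\langle z\rangle=\langle z\,1[c_j\in\text{slab}]\rangle\le\tfrac12\langle z\rangle+\text{negligible}.$$
Hence $\langle t_j\rangle\le2\langle z\rangle$ is negligible.

Let $\nu_j(a)$ be the fraction of $i\sim j$ with $a_i=a$, and put $\nu_0=2\phi(2L+1)^d/q\lesssim1/q$. Counting pairs gives $\nu_j(a)^2\le\nu_0\nu_j(a)+t_j$. Since $(\nu_j(a)-\nu_0)^2\ge0$, we obtain
$$\nu_j(a)\le\nu_0+t_j/\nu_0 .\tag{6}$$

**Step 4: true twins are apparent twins.** Define
$$m_j=1[|a_j-c_j|\ge\tau/2],\qquad b_{jj'}=m_j\,1[c_j=c_{j'},\ |a_j-a_{j'}|\ge\tau].$$
Then $\langle m_j\rangle\lesssim N/\tau^2$. We claim that
$$q\langle b_{jj'}\rangle\lesssim\tau N .\tag{7}$$

We first bound $\Xi=\langle b_{jj'}1[a_i=a_{i'}]\rangle$. If $b_{jj'}=1$, the edge constraints give
$$\big||a_i-a_j|^2-|a_i-a_{j'}|^2\big|\lesssim\delta .$$
So $a_i$ belongs to a set $\mathcal T$ of $\lesssim q\delta/\tau$ apparent cells, determined by $a_j,a_{j'}$. Consequently
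$$\Xi\le\langle t_j\rangle+\big\langle b_{jj'}\,1[a_{i'}\in\mathcal T]\,1[|c_i-c_{i'}|\le L\delta]\big\rangle .$$
Fix the values of $c_i$, $c_{j'}$ and $a_{j'}$, and average over $i'$. The result is a function $F_j$ as in Step 2. Resampling $c_i$ by (5), and then applying (6), gives
$$\Xi\le\nu_0\langle b_{jj'}\nu_j(\mathcal T)\rangle+\text{negligible}\lesssim\frac{\delta}{\tau q^2}\langle m_j\rangle+\text{negligible}.\tag{8}$$
Here we used $\langle b_{jj'}\rangle\le(2\phi/q)\langle m_j\rangle$.

Now put $g_j(a)=q\operatorname{avg}_{i\sim j}\big(1[a_i=a]\operatorname{avg}_{j'\sim i}b_{jj'}\big)$. The square $(g_j(a)-2\tau^3m_j/Q)^2$ shows that
$$g_j(a)\le\frac{\tau^3}Qm_j+\frac Q{4\tau^3}\,g_j(a)^2 .$$
Since $g_j(a)\le2\phi\,\nu_j(a)$, we have $\sum_a\langle g_j(a)^2\rangle\le2\phi q\,\Xi$. Summing over $a$ and using (8),
$$q\langle b_{jj'}\rangle\lesssim(\tau^3+\delta/\tau^4)\langle m_j\rangle+\text{negligible}\lesssim\tau N .$$
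This proves (7).

**Step 5: errors are nearly constant on cells.** Put $u'_i=u(y_i)=u_i+\alpha_i$ and $v'_j=v(y_j)=v_j+\beta_j$. Then $|\alpha_i|\lesssim|\Delta_i|$ and $|\beta_j|\lesssim|\Delta_j|$, and
$$R_{ij}=u'_i\cdot\beta_j+\alpha_i\cdot v_j=u_i\cdot\beta_j+\alpha_i\cdot v'_j .\tag{9}$$
If $\chi_i(c)=1$, let $Y_i(c)$ be the mean of $\beta_j$ over the neighbors of $i$ in $c$. Otherwise let $Y_i(c)=0$. We claim that
$$\langle|\beta_j-Y_i(c_j)|^2\rangle\lesssim W .\tag{10}$$

At most a fraction $\theta$ of the edges at $i$ have $\chi_{ij}=0$. By Lemma 6(a) and (9),
$$\langle(1-\chi_{ij})|\beta_j|^2\rangle\lesssim\langle(1-\chi_{ij})(u_i\cdot\beta_j)^2\rangle+\varepsilon N\lesssim W .$$

For the remaining edges, put $Z_{ij}=\chi_{ij}(\beta_j-Y_i(c_j))$. We have
$$\operatorname{avg}_{j\sim i}Z_{ij}Z_{ij}^T=\operatorname{avg}_{j\sim i}\chi_{ij}\beta_j\beta_j^T-\sum_c\frac{\chi_i(c)}{\mu_i(c)}\,\bar F^c_i(\bar F^c_i)^T,\qquad F^c_j=1[c_j=c]\,\beta_j .$$
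By Lemma 6(a,b), $\langle Z_{ij}^T\Psi_iZ_{ij}\rangle$ is therefore negligible. It follows that
$$\lambda\langle|Z_{ij}|^2\rangle\le2\langle(u'_i\cdot Z_{ij})^2\rangle+2\langle|\alpha_i|^2|Z_{ij}|^2\rangle+\text{negligible}.$$
Subtracting (9) for two neighbors in one cell bounds the first term by $\lesssim\zeta^2+\delta^2N$. If $c_j=c_{j'}$, then $|\beta_j-\beta_{j'}|^2\lesssim\tau^2+b_{jj'}+b_{j'j}$. By Jensen's inequality and (7), the second term is
$$\lesssim\tau^2N+(q/\theta)\langle b_{jj'}\rangle\lesssim\theta N .$$
This proves (10).

**Step 6: a linear map on each neighborhood.** By (10), $\langle|Y_i(c_j)-Y_{i'}(c_j)|^2\rangle\lesssim W$. Use (1), with the sides exchanged, to replace $1[c_j=c]$ by $\pi_j(c)$. The error is negligible because $\sum_c\langle|Y_i(c)|^2\rangle\lesssim qN/\theta$. With $\bar Y_j(c)=\operatorname{avg}_{i\sim j}Y_i(c)$, we get
$$\Big\langle\sum_c\pi_j(c)|Y_i(c)-\bar Y_j(c)|^2\Big\rangle\lesssim W .$$

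By (9), the square of $u'_i\cdot Y_i(c)+\alpha_i\cdot v(c)$ is $\lesssim\zeta^2+\delta^2|\alpha_i|^2$ when $\chi_i(c)=1$. On the other cells it is $\lesssim|\alpha_i|^2$, and those cells have total weight at most $2\theta$ under $\operatorname{avg}_{j\sim i}\pi_j$. Hence
$$\Big\langle\sum_c\pi_j(c)\big(u'_i\cdot\bar Y_j(c)+\alpha_i\cdot v(c)\big)^2\Big\rangle\lesssim W .$$

Let $\Gamma_j=\sum_c\pi_j(c)v(c)v(c)^T\succeq(\lambda/2)I$, and put
$$S_j=I+\Gamma_j^{-1}\sum_c\pi_j(c)\,v(c)\bar Y_j(c)^T .$$
Then $S_ju'_i-u_i=\Gamma_j^{-1}\sum_c\pi_j(c)v(c)\big(u'_i\cdot\bar Y_j(c)+\alpha_i\cdot v(c)\big)$, and so
$$\langle|S_ju'_i-u_i|^2\rangle\lesssim W .\tag{11}$$

To invert this relation, put $T_j=\operatorname{avg}_{i\sim j}u'_iu_i^T\Sigma_j^{-1}$. The entries of $S_j$ and $T_j$ are averages of local functions of size $\lesssim1$. Also $\langle|T_j-I|^2\rangle\lesssim N$. By (11), the matrix $E_j=S_jT_j-I$ satisfies $\langle|E_j|^2\rangle\lesssim W$. Dropping the index $j$, we have the polynomial identity
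$$TS-I=\det(T)\operatorname{adj}(S)\,E\,S+(1-\det(I+E))(TS-I).$$
Every term on the right contains an entry of $E$ as a factor. Thus $\langle|T_jS_j-I|^2\rangle\lesssim W$. Since $u'_i-T_ju_i=(I-T_jS_j)u'_i+T_j(S_ju'_i-u_i)$, we conclude that
$$\langle|u'_i-T_ju_i|^2\rangle\lesssim W .\tag{12}$$

**Step 7: one linear map for the whole graph.** By (12), $\langle|(T_j-T_{j'})u_i|^2\rangle\lesssim W$. Apply (1) to the entries of $\Psi_i$ and of $T_j-I$. This gives $\langle|T_j-T_{j'}|^2\rangle\lesssim W$. By (2), the mean $T=\operatorname{avg}_jT_j$ satisfies $\langle|T_j-T|^2\rangle\lesssim W$. Hence $\langle|u'_i-Tu_i|^2\rangle\lesssim W$.

For every $i\in A$ and $j\in B$,
$$R_{ij}=(u'_i-Tu_i)\cdot v'_j+u_i\cdot(T^Tv'_j-v_j).$$
On edges $|R_{ij}|\le\zeta$, and $\Sigma_j\succeq(\lambda/2)I$. Therefore $\langle|T^Tv'_j-v_j|^2\rangle\lesssim W$. Using the same identity for independent $i,j$ proves (4). $\diamond$

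### Proof of Lemma 3

Put $\zeta=w+h'$. We may assume $\zeta\le n^{-C}$, since the claim is otherwise trivial. It suffices to show that $\tilde{\mathbf E}(|y_i-y_j|^2-D_{ij})^2\le n^C\zeta^2$ for all sensors $i,j$ of the step.

For an extension, a pair and its assigned bases comprise at most $2(d+2)$ sensors. Lemma 1(ii) gives the bound for every admissible placement of them. For a gadget without bodies, apply Lemma 2, noting that each vertex has weight at least $n^{-2}$.

Now suppose side $B$ consists of bodies. Keep the notation $\lesssim$ and $\langle\cdot\rangle$, and let $\varepsilon$ be a sufficiently small power of $1/\Lambda$. As before, admissible distances within the gadget are $\lesssim1$.

A base in a body $b$ defines an isometry $g_b$, which is a local function of $y$. By Lemma 1(ii), it can be chosen so that $|y_j-g_bx_j|\le\zeta_1:=n^C\zeta$ for all $j\in b$. Fix a reference body $o\in B$ and apply $g_o^{-1}$ to all variables. Define $G_b$ by $u(g_bx)=G_bu(x)$. Then $G_b^TJG_b=J$ and $|G_b|,|G_b^{-1}|\lesssim1$.

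For $a\in A$ and an edge $e$ at $a$, define the following.

- If $a$ is a sensor, let $U_a=u(x_a)$, $U'_a=u(y_a)$ and $z_e=1$.
- If $a$ is a body, let $U_a=I$, $U'_a=G_a$ and $z_e=u(x_i)$, where $i$ is the end of $e$ in $a$.

Put $\alpha_a=U'_a-U_a$, $\beta_b=G_b-I$ and $N=\langle|\alpha_a|^2+|\beta_b|^2\rangle$. An edge $e=ab$ ending at $j\in b$ satisfies $|z_e^TR_{ab}\,u(x_j)|\lesssim\zeta_1$, where
$$R_{ab}=(U'_a-G_bU_a)^TJG_b=\alpha_a^TJ+U_a^TJ\beta_b+\alpha_a^TJ\beta_b .$$

Condition on the positions of the single-sensor nodes. The vectors $z_e\otimes u(x_j)$ are then independent over $e$, with second moment matrices at least $\lambda^2I$. Expand a product of two entries of $R_{ab}$, treating the entries of $U_a$ as constants. Each term is quadratic in $\alpha_a$, or quadratic in $\beta_b$, or a product of nonconstant monomials in $\alpha_a$ and in $\beta_b$. Lemma 6(c) bounds the fluctuation of each kind by $\lesssim\varepsilon N$. Therefore
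$$\langle|U'_a-G_bU_a|^2\rangle\lesssim\langle|R_{ab}|^2\rangle\lesssim\zeta_1^2+\varepsilon N .\tag{13}$$

For $b,b'\sim a$, the same bound follows for $\langle|(G_b-G_{b'})U_a|^2\rangle$. It also holds for $\langle|G_b-G_{b'}|^2\rangle$. This is immediate when $U_a=I$. For single sensors it follows from (1), applied to the entries of $\Psi_a$ and $\beta_b$. By (2),
$$V:=\operatorname{avg}_{b,b'\text{ independent}}\tilde{\mathbf E}|G_b^{-1}G_{b'}-I|^2\lesssim\zeta_1^2+\varepsilon N .$$

The quantity $V$ does not depend on $o$, and it equals the average of $\langle|\beta_b|^2\rangle$ over $o$. Since $\alpha_a=(U'_a-G_bU_a)+\beta_bU_a$, (13) gives
$$\operatorname{avg}_oN\lesssim\zeta_1^2+\varepsilon\operatorname{avg}_oN .$$
Thus $\operatorname{avg}_oN\lesssim\zeta_1^2$. Every node has weight at least $n^{-2}$, so the required bound holds for each pair of sensors. $\diamond$

### Proof of Lemma 4

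We first record a decomposition fact. Suppose a bipartite multigraph has $m\le n^2$ edges and at most $m/(4k')$ nodes. Then it has node-disjoint subgraphs, each of minimum degree at least $k'$ and gap at least $c/\log^2n$, that together contain at least $m/2$ edges.

To prove this, put $\psi=1/(8\log2m)$ and repeat two operations for as long as possible.

- Delete a node of degree below $k'$.
- Split a component along a cut with fewer edges than $\psi$ times the total degree of its smaller side.

Deletions remove at most $m/4$ edges. Charge each split to the edge ends on its smaller side. Each end is charged at most $\log2m$ times, so splits also remove at most $m/4$ edges. By Cheeger's inequality, the remaining components have gap at least $\psi^2/2$.

Put $K_1=1024k^2$. We maintain a partition into singletons and bodies, where each body has at least $K_1$ sensors. Given $p\ge2$ parts, we show how to reduce their number by at least $p/128$.

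*Selecting edges.* Suppose first that at least half the parts are singletons. If at least half of these have $d+1$ neighbors in one body, absorb them by extensions, and the round is finished. Otherwise call the remaining singletons *active*, and set $k'=K_1$. Each has edges to at least $\kappa/d$ distinct parts. Select $K=1024k'^2$ edges to distinct parts for each.

Suppose instead that more than half the parts are bodies. Call the bodies *active*, and set $k'=k$ and $K=1024k'^2=K_1$. Each body and its complement have at least $K$ sensors. By König's theorem and connectivity, they are joined by a matching of size $K$. Select one such matching for each body.

In both cases there are at least $p/4$ active parts. Color the parts left and right so that at least a quarter of the selected edges lead from their selecting part, on the left, to a part on the right. A random coloring achieves this in expectation. Call these edges $F$, so $|F|\ge Kp/16$. A *hub* is a sensor that is the right end of at least $8k'$ edges of $F$.

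*Case 1: at least half of $F$ ends at hubs.* These $m\ge Kp/32$ edges form a simple graph between left parts and hubs. It has at most $p+m/(8k')\le m/(4k')$ nodes. The decomposition gives gadgets that cover at least $m/(2K)\ge p/64$ left parts. Merge the left parts within each gadget. Each gadget has at least $k'$ of them, so each new part has at least $K_1$ sensors.

*Case 2: at least half of $F$ ends elsewhere.* Give each such edge weight $1/(8k')$. The total weight is at most 1 at each right end, and at most $K/(8k')$ at each left part. By integrality of flows, there are $m\ge Kp/(256k')$ edges with distinct right ends and at most $K/(8k')$ at each left part.

View these edges as a multigraph on the parts. It has at most $p\le m/(4k')$ nodes, and it is simple when the left parts are singletons. The decomposition again covers at least $p/64$ left parts. A right singleton has degree at most 1, so all surviving right nodes are bodies. The components are therefore gadgets. Merge all parts within each gadget.

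In either case at least $p/64$ parts are merged in groups of at least two, so the number of parts drops by at least $p/128$. A single part remains after $O(\log n)$ rounds, and no choice has used the positions. $\diamond$
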